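# A Short Analysis of a Large-Neighborhood Infeasible Interior-Point Method for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound of Asadi and Roos for their infeasible interior-point method based on the kernel function $\psi_q$. We keep their algorithm, parameters and assumptions: the starting point dominates an optimal pair, and the centering threshold is a fixed number in $]0,1/2]$. The proof uses only complementary slackness, orthogonality and elementary calculus. It also improves their bound by a factor of at least the square root of the problem dimension.

**Keywords** Linear optimization · Infeasible interior-point methods · Kernel functions · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

We deal with the linear optimization (LO) problem (P) in $n$ nonnegative variables and its dual (D), both stated in Sect. 3. We assume that they have an optimal solution $(x^*,y^*,s^*)$, and that a number $\zeta>0$ with $\|x^*+s^*\|_\infty\le\zeta$ is given.

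An infeasible interior-point method (IIPM) starts from positive vectors that may violate the equality constraints, and reduces the residuals together with the duality gap. Let $\epsilon_0$ denote the initial error and $\varepsilon$ the required accuracy. Mizuno [1] obtained an iteration bound of order $n\log(\epsilon_0/\varepsilon)$, and Roos [2] reached the same order with full-Newton steps. The latter method was simplified and improved in [3–5]. We refer to [6] for a variant involving a kernel function and to [7] for a recent extension. These full-Newton methods stay in a small neighborhood of the path they follow.

Asadi and Roos [8] proposed an IIPM that can return from a large neighborhood. It re-centers by damped steps based on the kernel function $\psi_q$ of Peng et al. [9]. Their main result [8, Sect. 7] concerns a fixed threshold $0<\tau\le\frac12$ and the update parameter

$$\theta=\frac{1}{2e^2n\left(1+(1+qe)^2\right)}.\tag{1}$$

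It states that, for $q>1$ not exceeding a certain multiple of $\log n$, the number of iterations is

$$O\left(q^3\,n\sqrt n\;n^{\frac1{2q}}\log\frac{\epsilon_0}{\varepsilon}\right).\tag{2}$$

For $q=\frac16\log n$ this becomes $O\left(n\sqrt n(\log n)^3\log(\epsilon_0/\varepsilon)\right)$.

We know of no other proof of this result. The simplified analyses in [3, 5] concern different algorithms and do not cover damped kernel steps. The proof in [8] imports the theory of eligible kernel functions from Bai et al. [10] and a bound for the feasibility direction from [4]. It then integrates a second derivative twice to get an implicit condition on $\theta$, and resolves that condition by estimating five inverse functions.

Our purpose is to prove (2) without this apparatus. Three observations make this possible.

- One tangent inequality for $\psi_q'$ shows that a centering step of the default size $\alpha$ stays where $\psi_q''\le1/\alpha$. Taylor's theorem then gives the decrease of the barrier function.
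- The feasibility direction is described by a single vector $u$, and two orthogonality relations give $\|u\|\le40n$.
- The feasibility step multiplies each product $x_is_i$ by $1-\theta^2u_i^2$. Its effect on the barrier function can therefore be read off from the definition of $\psi_q$. For the value (1), the barrier function never exceeds $2$, whereas [8] works with an $O(n)$ estimate.

Under the same assumptions we obtain the bound $O(q^3n\log(\epsilon_0/\varepsilon))$ for every $q\ge1$, which implies (2). No result from the interior-point literature is used without proof; the references attached to the lemmas serve only as credit.

Section 2 fixes the notation, and Sect. 3 contains what we need about $\psi_q$. Centering steps are treated in Sect. 4. In Sect. 5 we state the algorithm and analyze its feasibility step. The iteration bounds follow in Sect. 6, and Sect. 7 concludes.

## 2 Notations

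Products, quotients, square roots and inequalities of vectors are taken coordinatewise. The all-one vector is $\mathbf e$, while $e$ is the base of the natural logarithm. The Euclidean norm is $\|\cdot\|$. In $O$-estimates for iteration numbers we assume $\varepsilon\le\epsilon_0/2$, and the hidden constants depend only on $\tau$.

## 3 The Problems and the Barrier Function

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

By our assumption on $\zeta$ and complementary slackness,

$$0\le x^*\le\zeta\mathbf e,\qquad 0\le s^*\le\zeta\mathbf e,\qquad x^*s^*=0.\tag{3}$$

A triple $(x,y,s)$ is *positive* if $x>0$ and $s>0$. A positive triple is an *$\varepsilon$-solution* if

$$\epsilon(x,y,s):=\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\varepsilon.$$

The starting point is $(\zeta\mathbf e,0,\zeta\mathbf e)$. Its residuals are $r_b^0:=b-\zeta A\mathbf e$ and $r_c^0:=c-\zeta\mathbf e$, and its error is $\epsilon_0:=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$.

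We say that a triple, positive or not, is *at level $\nu$* if

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.$$

If $(x,y,s)$ and $(x',y',s')$ are at the same level, then $x-x'$ lies in the null space of $A$ and $s-s'$ in its row space. Hence

$$(x-x')^T(s-s')=0.\tag{4}$$

For $q\ge1$ and $t>0$, the kernel function $\psi=\psi_q$ is

$$\psi(t):=\frac{t^2-1}{2}+\psi_b(t),\qquad \psi_b(t):=\int_t^1\xi^{-q}\,d\xi.\tag{5}$$

Thus $\psi_b(t)=(t^{1-q}-1)/(q-1)$ if $q>1$, and $\psi_b(t)=-\log t$ if $q=1$. We have

$$\psi'(t)=t-t^{-q},\qquad\psi''(t)=1+qt^{-q-1}.$$

So $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and larger than $1$. For a positive triple at level $\nu\in\,]0,1]$ we define

$$\mu:=\nu\zeta^2,\qquad v:=\sqrt{\frac{xs}{\mu}},\qquad\Psi(v):=\sum_{i=1}^n\psi(v_i).$$

Parts (a) and (b) of the next lemma are standard [9, 10]. The lower bound in (c) corresponds to [8, (40)].

**Lemma 3.1** *Let $t,t'>0$. Then*

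(a) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$;

(b) $\psi(\sqrt{tt'})\le\frac12\left(\psi(t)+\psi(t')\right)$;

(c) *if $\psi(t)\le\frac12$, then $1/e\le t\le2$ and $t^{1-q}\le q$.*

*Proof* Since $\psi''\ge1$, Taylor's theorem at $1$ gives the first inequality in (a). Taylor's theorem at $t$ gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Part (b) holds because $z\mapsto\psi(e^z)$ has second derivative $2e^{2z}+(q-1)e^{(1-q)z}>0$.

In (c), the bound $t\le2$ follows from (a). Moreover, $\psi_b(t)\le\psi(t)+\frac12\le1$. Therefore $t^{1-q}=1+(q-1)\psi_b(t)\le q$, and if $t\le1$, then $\log(1/t)\le\psi_b(t)\le1$. $\square$

## 4 Centering Steps

Let $(x,y,s)$ be a positive triple at level $\nu\in\,]0,1]$. The centering direction is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{6}$$

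Since $A\operatorname{diag}(x/s)A^T$ is positive definite, this system is uniquely solvable for any right-hand side. Put $\sigma:=\|\nabla\Psi(v)\|$, and define $r\in\,]0,1]$ and $\alpha$ by

$$\psi'(r)=-2\sigma,\qquad\alpha:=\frac1{\psi''(r)}.\tag{7}$$

This is the default step size of [8, 10], where $r$ is written as $\rho(2\delta(v))$. A *centering step* moves to $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$. It leaves the level unchanged. We denote the new vector $v$ by $v^+$.

**Lemma 4.1** (cf. [10, Theorem 4.6]) *A centering step yields a positive triple, and*

$$\Psi(v^+)\le\Psi(v)-\tfrac14\alpha\sigma^2.$$

*Proof* Put $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$. The step replaces $x$ by $x(v+\alpha d_x)/v$ and $s$ by $s(v+\alpha d_s)/v$. By (6), we have $d_x+d_s=-\nabla\Psi(v)$ and $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Hence $\|d_x\|^2+\|d_s\|^2=\sigma^2$.

The concave function $\psi'$ lies below its tangent at $r$, so

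$$-\sigma\le\psi'(v_i)\le-2\sigma+\frac{v_i-r}{\alpha}.$$

This means that $v_i\ge r+\alpha\sigma$ for all $i$. Thus, for $d\in\{d_x,d_s\}$, all coordinates are at least $r$ on the segment from $v$ to $v+\alpha d$. This proves positivity. As $\psi''\le1/\alpha$ on $[r,\infty[$, Taylor's theorem also gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12\alpha\|d\|^2.$$

Since $v^+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}$, Lemma 3.1(b) bounds $\Psi(v^+)$ by the average of these two estimates, which is $\Psi(v)-\frac12\alpha\sigma^2+\frac14\alpha\sigma^2$. $\square$

As in [9, 10], we count the steps using the exponent $\gamma:=\frac{q+1}{2q}\in\,]\frac12,1]$.

**Lemma 4.2** *Let $0<\tau\le\frac12$. Starting from $\Psi(v)\le T$, at most $72qT^\gamma/\tau$ centering steps are needed to reach $\Psi(v)\le\tau$.*

*Proof* Consider a step with $\Psi(v)>\tau$. By Lemma 3.1(a), $\sigma^2\ge2\Psi(v)>2\tau$. Since $2\tau\le1$, it follows from (7) that

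$$r^{-q}=2\sigma+r\le2\sigma+1\le\frac{3\sigma}{\sqrt{2\tau}}.$$

Using $r\le1$ and $\gamma\le1$, we get

$$\frac1\alpha=1+qr^{-q-1}\le2q\,(r^{-q})^{2\gamma}\le\frac{9q}{\tau}\,\sigma^{2\gamma}.$$

Lemma 4.1 now yields

$$\Psi(v)-\Psi(v^+)\ge\frac{\tau}{36q}\,\sigma^{2(1-\gamma)}\ge\frac{\tau}{36q}\,\Psi(v)^{1-\gamma}.$$

By the concavity of $t\mapsto t^\gamma$,

$$\Psi(v)^\gamma-\Psi(v^+)^\gamma\ge\gamma\,\Psi(v)^{\gamma-1}\left(\Psi(v)-\Psi(v^+)\right)\ge\frac{\tau}{72q}.$$

Since $\Psi^\gamma$ is initially at most $T^\gamma$ and remains nonnegative, the lemma follows. $\square$

The same count applies to any line search that preserves positivity and decreases $\Psi$ at least as much as the default step.

## 5 The Infeasible Method

### 5.1 The Algorithm

At a positive triple at level $\nu$, the feasibility direction is defined, as in [3, 8], by

$$A\Delta^fx=\nu r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\nu r_c^0,\qquad s\Delta^fx+x\Delta^fs=0.\tag{8}$$

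The last equation allows us to put $u:=\Delta^fx/x=-\Delta^fs/s$. A *feasibility step* of size $\theta$ produces the triple

$$x^f=x(\mathbf e+\theta u),\qquad y^f=y+\theta\Delta^fy,\qquad s^f=s(\mathbf e-\theta u),\tag{9}$$

which is at level $(1-\theta)\nu$. If $\theta<1$ and this triple is positive, then its vector $v$ is

$$v^f=v\sqrt{\frac{\mathbf e-\theta^2u^2}{1-\theta}}.\tag{10}$$

The algorithm is shown in Fig. 1. Each pass through the outer loop is an *outer iteration*, and each feasibility or centering step counts as one *iteration*.

```
Input: ε > 0;  θ ∈ ]0,1[;  τ ∈ ]0,1/2];  q ≥ 1;  ζ > 0.

(x, y, s) := (ζe, 0, ζe);  ν := 1;
while ϵ(x, y, s) ≥ ε
    take the feasibility step (9);
    ν := (1 − θ)ν;
    while Ψ(v) > τ
        take the centering step given by (6) and (7);
    endwhile
endwhile
```

**Fig. 1** The algorithm of Asadi and Roos

### 5.2 Analysis of the Feasibility Step

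Throughout this subsection, $(x,y,s)$ is a positive triple at level $\nu\in\,]0,1]$ with $\Psi(v)\le\frac12$. Lemma 3.1(c) then gives

$$1/e\le v_i\le2,\qquad v_i^{1-q}\le q,\qquad x^Ts=\mu\|v\|^2\le4n\mu.\tag{11}$$

#### 5.2.1 Upper Bound for $\|u\|$

We compare the iterate with a convex combination of the starting point and the optimal solution, and then apply orthogonality to the step. Both devices are classical for IIPMs; cf. [1, 2] and [4, Sect. 4.3].

**Lemma 5.1** *One has $\|u\|\le40n$.*

*Proof* The triple $(\bar x,\bar y,\bar s):=(1-\nu)(x^*,y^*,s^*)+\nu(\zeta\mathbf e,0,\zeta\mathbf e)$ is at level $\nu$. By (3), we have $x^*\le\bar x\le\zeta\mathbf e$ and $s^*\le\bar s\le\zeta\mathbf e$, and for each $i$ one of $\bar x_i,\bar s_i$ equals $\nu\zeta$. Hence $\bar x^T\bar s\le n\mu$. By (4) and (11),

$$x^Ts^*+s^Tx^*\le x^T\bar s+s^T\bar x=x^Ts+\bar x^T\bar s\le5n\mu.$$

For $\theta=1$ the triple (9) is at level $0$, and so is $(x^*,y^*,s^*)$. By (4), the vectors $x(\mathbf e+u)-x^*$ and $s(\mathbf e-u)-s^*$ are orthogonal. Expanding this relation and using $x^*s^*=0$, we obtain

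$$\sum_{i=1}^nx_is_iu_i^2=x^Ts-\sum_{i=1}^n\left[(1+u_i)x_is_i^*+(1-u_i)s_ix_i^*\right]\le4n\mu+5n\mu\|u\|.$$

Since $x_is_i\ge\mu/e^2$, it follows that $\|u\|^2\le e^2n(4+5\|u\|)$. So either $\|u\|\le40$, or $\|u\|\le5.1\,e^2n<40n$. $\square$

#### 5.2.2 Upper Bound for $\Psi(v^f)$

**Lemma 5.2** *Let $\theta>0$ satisfy $\eta:=40n\theta\le\frac12$. Then the triple (9) is positive, and*

$$\Psi(v^f)\le e^{2q\eta^2}.$$

*Proof* By Lemma 5.1, $\theta\|u\|\le\eta<1$, which gives positivity. Put $w_i:=\sqrt{1-\theta^2u_i^2}$. Then

$$1-w_i\le\theta^2u_i^2,\qquad w_i^{-2}\le\frac1{1-\eta^2}\le1+2\eta^2\le e^{2\eta^2}.$$

By (10), $w_iv_i\le v_i^f\le v_i/\sqrt{1-\theta}$. Hence (5) and (11) give

$$\begin{aligned}\psi(v_i^f)-\psi(v_i)&\le\frac{\theta v_i^2}{2(1-\theta)}+\int_{w_iv_i}^{v_i}\xi^{-q}\,d\xi\\&\le4\theta+(1-w_i)\,w_i^{-q}\,v_i^{1-q}\\&\le4\theta+q\,e^{q\eta^2}\theta^2u_i^2.\end{aligned}$$

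We sum over $i$ and use $\Psi(v)+4n\theta\le1$ to get

$$\Psi(v^f)\le1+q\eta^2e^{q\eta^2}\le(1+q\eta^2)\,e^{q\eta^2}\le e^{2q\eta^2}.\qquad\square$$

## 6 Iteration Bounds

### 6.1 Complexity Analysis

**Theorem 6.1** *Suppose that (P) and (D) have an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$. Let $q\ge1$, $0<\tau\le\frac12$, $0<\varepsilon\le\epsilon_0$ and $0<\theta\le1/(80n\sqrt q)$. Then the algorithm in Fig. 1 is well defined and returns an $\varepsilon$-solution after at most*

$$\left(1+\frac{144q}{\tau}\right)\left\lceil\frac1\theta\log\frac{4\epsilon_0}{\varepsilon}\right\rceil$$

*iterations. In particular, for $\theta$ as in (1), the number of iterations is*

$$O\left(q^3n\log\frac{\epsilon_0}{\varepsilon}\right).\tag{12}$$

*Proof* The starting point is positive, is at level $1$ and has $\Psi(v)=0$. Suppose that an outer iteration begins with a positive triple at level $\nu$ with $\Psi(v)\le\tau$. Since $q(40n\theta)^2\le\frac14$, Lemma 5.2 shows that the feasibility step yields a positive triple at level $(1-\theta)\nu$ with $\Psi(v^f)\le\sqrt e<2$. By Lemmas 4.1 and 4.2, at most $144q/\tau$ centering steps restore $\Psi(v)\le\tau$, and they preserve positivity and the level.

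After $k\ge1$ outer iterations we therefore have $\nu=(1-\theta)^k<e^{-k\theta}$. The residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le4\nu n\zeta^2$ by (11). Hence $\epsilon(x,y,s)<4e^{-k\theta}\epsilon_0$, so the algorithm has stopped once $k\theta\ge\log(4\epsilon_0/\varepsilon)$.

Finally, the value (1) satisfies $1/\theta\ge2e^4q^2n>80n\sqrt q$ and $1/\theta=O(q^2n)$. This gives (12). $\square$

The bound (12) is smaller than (2) by the factor $n^{(q+1)/(2q)}\ge\sqrt n$, so the theorem of Asadi and Roos is proved. For $q=\frac16\log n\ge1$ we obtain

$$O\left(n(\log n)^3\log\frac{\epsilon_0}{\varepsilon}\right).$$

For the logarithmic kernel $q=1$ we obtain $O(n\log(\epsilon_0/\varepsilon))$, where [8] has $n^2$ in place of $n$.

We have written the logarithm as in [8, (15) and Sect. 10]. In [8, (43) and (44)] it contains only the initial gap $n\zeta^2$. The two forms agree if this gap dominates the initial residual norms. In general, the above proof with $n\zeta^2$ in place of $\epsilon_0$ counts the iterations needed to reach $x^Ts<\varepsilon$.

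### 6.2 Longer Feasibility Steps

In Theorem 6.1 the iterates never leave the region $\Psi\le2$. The method of [8] is meant to allow longer steps as well, into a neighborhood $\Psi\le\tau^f$ with $\tau^f$ of order $n$. The same lemmas cover this case.

**Theorem 6.2** *Let $\zeta,q,\tau,\varepsilon$ be as in Theorem 6.1, let $0<\theta_0\le1/(80n)$, and let $\tau^f\ge e^{q/2}$. In each outer iteration, choose any $\theta\in[\theta_0,1[$ for which the triple (9) is positive and $\Psi(v^f)\le\tau^f$. Such a choice always exists, and an $\varepsilon$-solution is found after at most*

$$\left(1+\frac{72q(\tau^f)^\gamma}{\tau}\right)\left\lceil\frac1{\theta_0}\log\frac{4\epsilon_0}{\varepsilon}\right\rceil$$

*iterations.*

*Proof* By Lemma 5.2, the choice $\theta=\theta_0$ is admissible whenever $\Psi(v)\le\tau$. Now repeat the proof of Theorem 6.1, with $T=\tau^f$ in Lemma 4.2 and with $\nu\le(1-\theta_0)^k$. $\square$

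For $\tau^f=n$, $q=\frac16\log n\ge1$ and $\theta_0=1/(80n)$, we have $(\tau^f)^\gamma=e^3\sqrt n$. The bound then becomes

$$O\left(n\sqrt n\,\log n\,\log\frac{\epsilon_0}{\varepsilon}\right).$$

This is the improvement by a factor $(\log n)^2$ asked for in [8, Sect. 10]. It matches the order that Salahi et al. [11] obtained for a different method.

## 7 Conclusions

We have derived the iteration bound of Asadi and Roos, under their assumptions, from five elementary lemmas. The proof needs neither the general theory of eligible kernel functions nor the existence of central paths for the perturbed problems.

With the update parameter (1), the barrier function stays below $2$, and this removes the factor $\sqrt n$ from the bound. The factor is still present in our bound when arbitrary long steps into the region $\Psi\le n$ are allowed. We leave open whether it is necessary there.
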